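\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\hat{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dir}{Dir}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\FSP}[1]{\mathbf{M}_{\mathrm{FSP}}^{(#1)}}
\newcommand{\GEV}[1]{\mathbf{M}_{\mathrm{GEV}}^{(#1)}}

\title{Over-smoothing Without a Spectral Gap: A Sharp Signal Propagation Trade-off for Deep ReLU Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good initialization of a deep graph convolutional network (GCN) should preserve both the size of the node embeddings and their variation along edges. Wang et al.\ (2025) measure these by a forward signal propagation (FSP) metric and a graph embedding variation (GEV) metric. They prove that, for an infinitely wide ReLU network with Kaiming initialization, one of the two vanishes in the limit of infinite depth. We replace this alternative by an inequality at each depth that does not involve the spectral gap of the graph. If a fraction $\rho_L$ of the forward signal is retained at depth $L$, the GEV metric is $O\big((1+\log(1/\rho_L))/(\gamma L)\big)$. Here $\gamma$ is one plus the smallest eigenvalue of the normalized adjacency matrix, and the output has at least three channels. Since $\rho_L\ge n^{-2}$ on every graph with $n$ nodes, the metric is $O(\log n/L)$ on all graphs of bounded degree, for all weight variances. The inequality holds at infinite width, and also for finite Gaussian networks as soon as the width exceeds a constant multiple of $\log(nL)$. Trees of maximum degree three attain it up to a constant. We also determine the FSP metric to within a factor $\pi$ at every depth and width.
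\end{abstract}

\section{Introduction}

Depth lets a graph convolutional network \citep{kipf} combine information from distant nodes. It also makes the embeddings of adjacent nodes alike, an effect known as over-smoothing \citep{li,oono,cai}. It is therefore natural to ask how many layers a randomly initialized GCN can have before this happens.

\citet{wang} study the question through signal propagation. Their main result (Theorem 3.1 there) concerns ReLU networks in the infinite-width limit. Below the Kaiming variance, the FSP metric decays exponentially. At the Kaiming variance, either the FSP metric or the GEV metric, an expected normalized Dirichlet energy, tends to zero. On a fixed graph, other work shows which alternative occurs. The rescaled infinite-width covariance converges to a matrix of rank one \citep{niu}. At finite width, the share of the mean squared signal outside the top eigenspace decays exponentially \citep{dezoort}.

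These results either give no rate, or give a rate governed by the spectral gap. On a path with $n$ nodes the gap has order $n^{-2}$, so such a rate becomes useful only after about $n^2$ layers. This leaves open the possibility that deep GCNs keep both metrics stable on large, slowly mixing graphs, where depth is most needed.

We show that this does not happen. On every graph of bounded degree, $O(\log n)$ layers make the GEV metric smaller than any given constant. Keeping the metric large for a number of layers costs a factor in the forward signal that is exponential in that number. Because ReLU features are nonnegative, the total factor available is at most $n^2$.

The paper makes three contributions.
\begin{itemize}
\item \textbf{A gap-free trade-off.} We bound the GEV metric at each depth in terms of the FSP metric at that depth (Theorem~\ref{thm:main}). The bound holds at infinite width with explicit constants, and at logarithmic width up to an absolute constant. It concerns the expected ratio that defines the metric, which at finite width is harder to control than a ratio of expectations.
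\item \textbf{Two-sided forward estimates.} We determine the FSP metric up to a factor $\pi$, for all widths and variances (Theorem~\ref{thm:fsp}).
\item \textbf{Optimality.} We construct graphs on which the trade-off and the rate $\log n/L$ are attained (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Preliminaries and Background}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Notation needed only in the proofs is in Appendix~\ref{app:notation}.

\subsection{Graph convolutional networks}

\paragraph{Featured graph.} Consider a simple undirected graph with $n\ge2$ nodes, not necessarily connected, and put $v_i=\sqrt{1+\deg(i)}$. The normalized adjacency matrix has entries $\A_{ij}=1/(v_iv_j)$ if $i=j$ or $\{i,j\}$ is an edge, and $\A_{ij}=0$ otherwise. It satisfies $\A v=v$, and its spectrum lies in $(-1,1]$. The Dirichlet energy of a matrix $H$ with rows $H_i$ is
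\[
\dir(H)=\sum_{\text{edges }\{i,j\}}\|H_i/v_i-H_j/v_j\|^2=\tr\big(H^\top(I-\A)H\big).
\]
We set
\[
\gamma=1+\lambda_{\min}(\A)\ \ge\ \frac{2}{1+\deg_{\max}}
\]
(see Lemma~\ref{lem:kernel}). Unlike the spectral gap, $\gamma$ is bounded below on graphs of bounded degree, whatever their size. The node features form a matrix $X\in\RR^{n\times d_0}$. We assume $\A X\ne0$, since otherwise the network output is identically zero.

\paragraph{Vanilla GCN.} Let $\sigma$ be the ReLU and $X^{(0)}=X$. With biases initialized at zero, the layers are
\[
H^{(l)}=\A X^{(l-1)}W^{(l)},\qquad X^{(l)}=\sigma(H^{(l)}),\qquad W^{(l)}\in\RR^{d_{l-1}\times d_l}.
\]
A network of depth $L$ outputs $H^{(L)}$, which has $d_L=C\ge2$ channels. It has \emph{width $d$} if $d_1=\dots=d_{L-1}=d$.

\subsection{Initialization}

All weights are independent. Those of layer $l$ are identically distributed, with mean zero and variance $\sigma_{w,l}^2/d_{l-1}>0$. The variances may differ between layers. Kaiming initialization \citep{he} is the case $\sigma_{w,l}^2=2$. We call the initialization \emph{symmetric} if each weight has the same law as its negative, and \emph{Gaussian} if the weights are normal.

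In the infinite-width limit, called the neural network Gaussian process (NNGP), the channels of $H^{(l)}$ are independent $N(0,\Sigma^{(l)})$ vectors, where
\[
\Sigma^{(1)}=\frac{\sigma_{w,1}^2}{d_0}\A XX^\top\A,\qquad
\Sigma^{(l+1)}=\sigma_{w,l+1}^2\,\A\;\EE_{h\sim N(0,\Sigma^{(l)})}[\sigma(h)\sigma(h)^\top]\;\A .
\]
This is the model of \citet{wang}, with layer-dependent variances allowed.

\section{Theoretical Analysis of ReLU GCN Initializations}

We use two metrics introduced by \citet{wang}.

\textbf{Forward signal propagation (FSP)} is measured by $\FSP{L}=\EE\|H^{(L)}\|^2/\|X\|^2$. To separate the effect of the graph from that of the variances, define the \emph{retained fraction} $\rho_L$ by
\begin{equation}\label{eq:rho}
\FSP{L}=\frac{2C}{d_0}\cdot\frac{\|\A X\|^2}{\|X\|^2}\cdot\Big(\prod_{l=1}^L\frac{\sigma_{w,l}^2}{2}\Big)\cdot\rho_L .
\end{equation}
Under Kaiming initialization, $\rho_L=\FSP{L}/\FSP{1}$.

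\textbf{Graph embedding variation (GEV)} is measured by $\GEV{L}=\EE[\dir(H^{(L)})/\|H^{(L)}\|^2]\in[0,2]$, where $0/0=0$. For a Gaussian network of width $d$ the output vanishes with probability at most $L2^{-d}$, so this convention does not affect the order of our bounds.

Since the ReLU is positively homogeneous, rescaling the weights of a layer changes neither $\rho_L$ nor $\GEV{L}$.

\subsection{The trade-off between FSP and GEV}

Our main result bounds the second metric in terms of the first.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
There is an absolute constant $K_0$ such that the following holds for every featured graph, every depth $L\ge2$, all variances $\sigma_{w,l}^2$, and every $C\ge3$.
\begin{enumerate}
\item In the NNGP model,
\[
\GEV{L}\le\frac{C}{C-2}\cdot\frac{1-\rho_L^{1/(L-1)}}{\gamma}\le\frac{3\log(1/\rho_L)}{\gamma(L-1)}\le\frac{6\log n}{\gamma(L-1)} .
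\]
\item For Gaussian initialization at any width $d\ge K_0\log(nL)$,
\[
\GEV{L}\le K_0\,\frac{1+\log(1/\rho_L)}{\gamma L}\le K_0\,\frac{1+2\log n}{\gamma L}.
\]
Moreover, $\sum_{l=2}^L\GEV{l}\le K_0(1+\log(1/\rho_L))/\gamma$.
\end{enumerate}
For $C=2$, the displayed bound of part 2 holds in both settings with an extra factor $\log(eL)$.
\end{restatable}

Under Kaiming initialization, part 1 gives
\[
\FSP{L}\le\FSP{1}\exp\Big(-\tfrac{\gamma}{3}(L-1)\,\GEV{L}\Big).
\]
This is a finite-depth form of the alternative of \citet{wang}. It does not involve $n$, so it remains informative when the graph grows with the depth.

Part 2 removes the infinite-width approximation, and it allows depths exponential in the width. In that range the NNGP is no longer a guide: when $L\gg d$, the mean of $\|H^{(L)}\|^2$ is carried by rare initializations, even without a graph \citep{haninnica}. The proof instead follows two random quantities from layer to layer, the normalized energy and the distance to rank one. A finite layer can increase the first in expectation, but we show that the increase is paid for by a decrease of the second. Parts 1 and 2 are proved in Appendices~\ref{app:second} and~\ref{app:finite}.

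\subsection{Two-sided estimates for FSP}

The next result estimates $\rho_L$. Let $q\in\RR^n$ be the unit vector with entries $q_i=\|(\A X)_i\|/\|\A X\|$.

\begin{restatable}{theorem}{thmfsp}\label{thm:fsp}
Let $L\ge2$. In the NNGP model, and for every symmetric initialization with arbitrary finite widths, the following hold.
\begin{enumerate}
\item $n^{-2}\le\rho_L\le\|\A^{L-1}q\|^2\le1$.
\item In the NNGP model, or if the first layer is Gaussian, $\rho_L\ge\frac1\pi\|\A^{L-1}q\|^2$.
\item $\EE\dir(H^{(L)})\big/\EE\|H^{(L)}\|^2\le\big(1-\rho_L^{1/(L-1)}\big)/\gamma$.
\end{enumerate}
\end{restatable}

By \eqref{eq:rho}, the inequality $\rho_L\le1$ recovers the bound $\FSP{L}\le\frac{2C}{d_0}(\sigma_w^2/2)^L$ of \citet{wang}. Parts 1 and 2 identify the missing factor to within $\pi$. Part 2 also gives $\rho_L\ge\langle q,v\rangle^2/(\pi\|v\|^2)$. If the degrees are bounded and the rows of $\A X$ have comparable norms, this is at least a positive constant, and Theorem~\ref{thm:main} gives $\GEV{L}=O(1/L)$. Part 3 applies to uniform as well as Gaussian weights. The proof is in Appendix~\ref{app:second}.

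\subsection{Optimality of the trade-off}

\begin{restatable}{theorem}{thmsharp}\label{thm:sharp}
Let $L\ge2$. The following hold in the NNGP model, and for Gaussian initialization at any width $d\ge\log_2(2L)$.
\begin{enumerate}
\item For each integer $1\le t\le L$ there is a featured tree, with maximum degree three and at most $48\cdot2^t\sqrt L$ nodes, for which
\[
\rho_L\ge2^{-t}\qquad\text{and}\qquad\GEV{L}\ge\frac{t}{2304\,L}.
\]
\item There is a featured graph with $8L-2$ nodes for which $\gamma=1/(2L)$, $\rho_L\ge1/2$ and $\GEV{L}\ge0.15$.
\end{enumerate}
\end{restatable}

The trees have $\gamma\ge1/2$, so part 1 shows that the dependence on $\rho_L$ and $L$ in Theorem~\ref{thm:main} is optimal. So is the dependence on $n$. Let $n\ge10^4$, $2\le L\le n$ and $C\ge3$, and take $t=\min\{L,\lfloor\log_2(\sqrt n/48)\rfloor\}$. In both settings of Theorem~\ref{thm:main} we obtain
\[
\sup\GEV{L}=\Theta\Big(\min\Big\{1,\frac{\log n}{L}\Big\}\Big),
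\]
where the supremum is over featured graphs with at most $n$ nodes and degrees at most three. Part 2 shows that the factor $1/\gamma$ cannot be dropped. The proof is in Appendix~\ref{app:sharp}.

\section{Related works}

\paragraph{Over-smoothing in GCNs.} \citet{oono} and \citet{cai} prove exponential decay of unnormalized smoothness measures when the weight norms are small relative to the spectral gap. For linear networks with random weights, \citet{chen} find the exact asymptotic rate of a normalized measure, which is set by the second largest eigenvalue modulus. \citet{zhang} argue for rank-based measures, and a quantity of this type appears in our proof. \citet{guan} obtain algebraic decay by modifying the propagation rule, with graph-dependent constants. Our algebraic rate has a different meaning: it is the worst case over graphs for the unmodified GCN.

\paragraph{Signal propagation.} Besides \citet{wang}, the closest works are \citet{niu} and \citet{dezoort}. The first proves convergence of the rescaled ReLU NNGP covariance to rank one on a fixed connected graph. The second proves that Kaiming variance prevents exponential growth or decay of second moments at finite width. It also proves exponential over-smoothing for a ratio of second moments, with constants that depend on the spectrum. Thus the qualitative facts that FSP survives and that over-smoothing occurs on a fixed graph are not new. What we add is the gap-free inequality, its optimality, and its validity for the expected ratio at finite width.

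Comparing $h$ with $-h$ to handle the ReLU is a standard device \citep{he}, applied to the Dirichlet energy by \citet{wang}. Our second-moment argument combines it with logarithmic convexity, a classical tool for evolution equations \citep{agmon}.

\paragraph{Finite-width effects.} For networks without a graph, \citet{haninnica} describe the fluctuations of the norm when depth and width are comparable, and \citet{kogler} compute Lyapunov exponents for the leaky ReLU. The angle between two inputs is governed at infinite width by the kernel of \citet{cho}. \citet{jakub} study its faster decay at finite width. Lemma~\ref{lem:line} uses the same effect, which is analogous to the gap between the top two Lyapunov exponents of Gaussian matrix products \citep{newman}. We state it for the distance to a line, because that distance is convex and so behaves well under aggregation.

\section{Limitations and future works}

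The constant $K_0$ is not explicit, and we do not know whether the logarithmic width condition, or the extra logarithm for $C=2$, is needed. For non-Gaussian weights we control only a ratio of expectations. A small GEV metric says that adjacent embeddings are close, and does not say that distant ones are. The proofs rely on the homogeneity and nonnegativity of the ReLU, and saturating activations can behave differently \citep{epping}. Skip connections, backward propagation and training are left for future work.

\section{Conclusion}

In a randomly initialized ReLU GCN, embedding variation at depth $L$ requires a loss of forward signal that is exponential in $L$. The total loss is at most polynomial in the number of nodes. On graphs of bounded degree this gives the sharp rate $\log n/L$, at infinite and at logarithmic width, and no choice of layer variances changes it.

\begin{thebibliography}{99}
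\bibitem[Agmon and Nirenberg(1967)]{agmon} S.~Agmon and L.~Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm.\ Pure Appl.\ Math.}, 20, 1967.
\bibitem[Cai and Wang(2020)]{cai} C.~Cai and Y.~Wang. A note on over-smoothing for graph neural networks. \emph{ICML Workshop on Graph Representation Learning}, 2020.
\bibitem[Chen et~al.(2025)]{chen} Z.~Chen, Z.~Lin, S.~Chen, Y.~Polyanskiy, and P.~Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762, 2025.
\bibitem[Cho and Saul(2009)]{cho} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem[DeZoort and Hanin(2023)]{dezoort} G.~DeZoort and B.~Hanin. Principles for initialization and architecture selection in graph neural networks with ReLU activations. arXiv:2306.11668, 2023.
\bibitem[Epping et~al.(2024)]{epping} B.~Epping, A.~Ren\'e, M.~Helias, and M.~Schaub. Graph neural networks do not always oversmooth. \emph{NeurIPS}, 2024.
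\bibitem[Guan and He(2025)]{guan} W.~Guan and J.~He. Solving oversmoothing in GNNs via nonlocal message passing: algebraic smoothing and depth scalability. arXiv:2512.08475, 2025.
\bibitem[Hanin and Nica(2020)]{haninnica} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm.\ Math.\ Phys.}, 376, 2020.
\bibitem[He et~al.(2015)]{he} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Delving deep into rectifiers. \emph{ICCV}, 2015.
\bibitem[Jakub and Nica(2023)]{jakub} C.~Jakub and M.~Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712, 2023.
\bibitem[Kipf and Welling(2017)]{kipf} T.~Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem[Kogler et~al.(2026)]{kogler} C.~Kogler, T.~Schwarz, and S.~Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.
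\bibitem[Li et~al.(2018)]{li} Q.~Li, Z.~Han, and X.-M.~Wu. Deeper insights into graph convolutional networks for semi-supervised learning. \emph{AAAI}, 2018.
\bibitem[Newman(1986)]{newman} C.~Newman. The distribution of Lyapunov exponents: exact results for random matrices. \emph{Comm.\ Math.\ Phys.}, 103, 1986.
\bibitem[Niu et~al.(2023)]{niu} Z.~Niu, M.~Anitescu, and J.~Chen. Graph neural network-inspired kernels for Gaussian processes in semi-supervised learning. \emph{ICLR}, 2023.
\bibitem[Oono and Suzuki(2020)]{oono} K.~Oono and T.~Suzuki. Graph neural networks exponentially lose expressive power for node classification. \emph{ICLR}, 2020.
\bibitem[Wang et~al.(2025)]{wang} S.~Wang, Y.~Chen, Y.~Zhang, R.~Sun, and T.~Ding. Exploring and improving initialization for deep graph neural networks: a signal propagation perspective. \emph{TMLR}, 2025. arXiv:2506.16790.
\bibitem[Zhang et~al.(2026)]{zhang} K.~Zhang, P.~Deidda, D.~Higham, and F.~Tudisco. Are we measuring oversmoothing in graph neural networks correctly? \emph{ICLR}, 2026.
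\end{thebibliography}

\appendix

\section{Supplemental notation}\label{app:notation}

We write $x^+=\sigma(x)$ and $x^-=\sigma(-x)$. Between vectors or matrices, $\ge$ is the entrywise order and $\succeq$ is the semidefinite order. The letter $K$ denotes an absolute constant that may change between occurrences. For a matrix $Y\ne0$ with $n$ rows, define
\[
\cD(Y)=\tr\big(Y^\top(I-\A^2)Y\big),\qquad R(Y)=\frac{\cD(Y)}{\|Y\|^2},\qquad S(Y)=\min_{\operatorname{rank}Z\le1}\frac{\|Y-Z\|^2}{\|Y\|^2},
\]
and let all three vanish at $Y=0$. Both $R$ and $S$ take values in $[0,1]$. The minimum is attained at $Z=Y\omega\omega^\top$ for any top unit eigenvector $\omega$ of $Y^\top Y$.

To avoid dividing by small norms, we use
\[
f(x)=\frac1{\max\{x,1/2\}},\qquad F(x)=\int_1^xf(u)\,du\qquad(x\ge0).
\]
The function $f$ is nonincreasing and $4$-Lipschitz, and
\begin{equation}\label{eq:f}
f(x)\le1-(x-1)+2(x-1)^2 .
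\end{equation}
The function $F$ is concave and satisfies $|F(x)|\le2|x-1|$. Also $F(x)\ge\log x$, with equality for $x\ge1/2$.

A bar denotes an average over $d$ independent channels, and $\delta=e^{-d/48}$. We have
\begin{equation}\label{eq:tail}
Z\ge0,\quad\EE Z=1,\quad\EE Z^2\le6\qquad\Longrightarrow\qquad\PP(\bar Z<1/2)\le\delta .
\end{equation}
This is Chernoff's bound, with $\EE e^{-\lambda Z}\le e^{-\lambda+3\lambda^2}$ and $\lambda=1/12$. For $g\sim N(0,1)$ we put $\mu=2(g^+)^2$, so that $\EE\mu=1$ and $\EE\mu^2=6$. Finally, a nonnegative quadratic form $Q$ of a centered Gaussian vector satisfies $\|Q\|_{L^2}\le\sqrt3\,\EE Q$.

\section{Convolutional kernel and output layer}

\begin{lemma}\label{lem:kernel}
We have $\gamma\ge2/(1+\deg_{\max})$ and $\|v\|\le n$. For every $Y$,
\[
\dir(Y)\le\cD(Y)/\gamma,\qquad\cD(\A Y)\le\cD(Y),\qquad R(\A Y)\le R(Y).
\]
If $Y\ge0$, then $\|\A Y\|\ge\|Y\|/n$.
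\end{lemma}

\begin{proof}
The first claim follows from $x^\top(I+\A)x=\sum_{\text{edges}}(x_i/v_i+x_j/v_j)^2+2\sum_ix_i^2/v_i^2$, and the second from $v_i^2\le n$. The next two follow from $\gamma(1-\lambda)\le1-\lambda^2$ and $\lambda^2\le1$ on the spectrum of $\A$. Since $1-R(Y)=\|\A Y\|^2/\|Y\|^2$, the claim about $R$ is the Cauchy--Schwarz inequality $\|\A Y\|^2\le\|Y\|\|\A^2Y\|$. The last claim holds because $\A\ge0$ and $\A_{ii}\ge1/n$.
\end{proof}

\begin{lemma}\label{lem:out}
Let $H$ have $C$ independent $N(0,\Sigma)$ columns, where $\Sigma\ne0$, and let $r=\tr((I-\A^2)\Sigma)/\tr\Sigma$. If $C\ge3$, then $\EE R(H)\le\frac C{C-2}r$. If $C=2$, then $\EE R(H)\le K(r+\epsilon)\log(e/\epsilon)$ for every $\epsilon\in(0,1]$.
\end{lemma}

\begin{proof}
Scale so that $\tr\Sigma=1$, and let $(\lambda_i,\phi_i)$ be orthonormal eigenpairs of $\Sigma$. Write $H=\sum_i\sqrt{\lambda_i}\,\phi_i\xi_i^\top$ with independent $\xi_i\sim N(0,I_C)$. Then $\|H\|^2=\sum_j\lambda_j\|\xi_j\|^2$ and $r=\sum_i\lambda_i\cD(\phi_i)$.

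For $\epsilon\ge0$ we have $R(H)\le(\cD(H)+\epsilon)/(\|H\|^2+\epsilon)$. The terms of $\cD(H)$ that involve two different indices contribute zero to the expectation, by the symmetry $\xi_i\mapsto-\xi_i$. Convexity of $1/x$ then gives
\[
\EE R(H)\le\sum_j\lambda_j\,\EE\,\frac{\epsilon+\sum_i\lambda_i\cD(\phi_i)\|\xi_i\|^2}{\|\xi_j\|^2+\epsilon}.
\]
For $C\ge3$, take $\epsilon=0$ and use $\EE[\|\xi_i\|^2/\|\xi_j\|^2]\le C/(C-2)$. For $C=2$, the density of $\|\xi_j\|^2$ is at most $1/2$, so $\EE(\|\xi_j\|^2+\epsilon)^{-1}\le1+\frac12\log(1+1/\epsilon)$. Use this with independence when $i\ne j$, and bound $\|\xi_j\|^2/(\|\xi_j\|^2+\epsilon)$ by one.
\end{proof}

\section{Signal propagation theory for second moments}\label{app:second}

\subsection{Proof of Theorem \ref{thm:fsp}}

\thmfsp*

\begin{proof}
By homogeneity, take $\sigma_{w,1}^2=d_0/\|\A X\|^2$ and $\sigma_{w,l}^2=2$ for $l\ge2$. Let $h$ be one channel of $H^{(l)}$, and put $\Sigma_l=\EE[hh^\top]$ and $\Phi_l=2\EE[h^+h^{+\top}]$. In each of the models considered,
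\[
\Sigma_{l+1}=\A\Phi_l\A,\qquad\rho_l=\tr\Sigma_l,\qquad(\Sigma_1)_{ii}=q_i^2 .
\]
Since $h$ and $-h$ have the same law, $\Phi_l-\Sigma_l=\EE[h^+h^{-\top}+h^-h^{+\top}]$. Therefore
\begin{equation}\label{eq:dom}
\Phi_l\ge\Sigma_l,\quad\text{with equality on the diagonal.}
\end{equation}

\textbf{Parts 1 and 2.} As $\Phi_l\succeq0$, we have $(\Phi_l)_{jk}\le(\Sigma_l)_{jj}^{1/2}(\Sigma_l)_{kk}^{1/2}$. Hence $(\Sigma_{l+1})_{ii}^{1/2}\le\sum_j\A_{ij}(\Sigma_l)_{jj}^{1/2}$, and induction gives $\rho_L\le\|\A^{L-1}q\|^2\le1$.

Iterating \eqref{eq:dom} gives $\Sigma_L\ge\A^{L-1}\Phi_1\A^{L-1}$, so $\rho_L\ge\tr(\A^{2L-2}\Phi_1)$. Now $\A^{2L-2}\succeq vv^\top/\|v\|^2$, $\Phi_1\ge0$ and $v_i\ge1$. Thus
\[
\rho_L\ge v^\top\Phi_1v/\|v\|^2\ge\tr\Phi_1/n^2=n^{-2}.
\]
If the first-layer channel $h$ is Gaussian, then $\EE h^+=q/\sqrt{2\pi}$, so $\Phi_1\succeq qq^\top/\pi$. This gives part 2.

\textbf{Part 3.} Put $\alpha_l=\tr(\A^2\Sigma_l)/\rho_l$. By \eqref{eq:dom} and $\A^2\ge0$, we have $\rho_{l+1}=\tr(\A^2\Phi_l)\ge\alpha_l\rho_l$. By Cauchy--Schwarz, $\rho_{l+1}^2\le\tr(\A^4\Phi_l)\tr\Phi_l=\alpha_{l+1}\rho_{l+1}\rho_l$. Together,
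\[
\alpha_l\le\rho_{l+1}/\rho_l\le\alpha_{l+1}.
\]
So each of the ratios $\rho_{l+1}/\rho_l$ with $l<L$ is at most $\alpha_L$. Since $\rho_1=1$, we get
\begin{equation}\label{eq:convex}
\frac{\tr((I-\A^2)\Sigma_L)}{\tr\Sigma_L}=1-\alpha_L\le1-\rho_L^{1/(L-1)} .
\end{equation}
Part 3 follows from $\dir\le\cD/\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} in the NNGP model}

\begin{proof}
Lemma~\ref{lem:kernel} gives $\GEV{L}\le\EE R(H^{(L)})/\gamma$. Apply Lemma~\ref{lem:out} and \eqref{eq:convex}, with $\epsilon=1/L$ when $C=2$. The remaining inequalities follow from $1-x\le\log(1/x)$ and $\rho_L\ge n^{-2}$.
\end{proof}

\section{Signal propagation theory at finite width}\label{app:finite}

We first prove two lemmas about a single layer. We then bound the sum of the normalized energies over all layers, and finally pass from the sum to the last layer.

\subsection{Estimates for one layer}

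For $\theta\in[0,\pi/2]$ let $\mathcal I(\theta)=\int_0^\theta\sin^2u\,du\ge\frac13\sin^3\theta$. If $g,g'$ are jointly Gaussian standard normals with correlation $\cos\theta$, the formula of \citet{cho} reads
\[
\kappa(\theta):=2\EE[g^+(g')^+]=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}=\cos\theta+\frac1\pi\int_0^\theta u\sin u\,du .
\]
Thus $\kappa-\cos\theta\ge\mathcal I/\pi$. As $\kappa$ is decreasing, also $\kappa+\cos\theta\ge\kappa(\pi/2)=1/\pi$. Hence
\begin{equation}\label{eq:kappa}
2\EE\big[((g')^+-\kappa(\theta)g^+)^2\big]=1-\kappa(\theta)^2\le\sin^2\theta-\mathcal I(\theta)/\pi^2 .
\end{equation}

\begin{lemma}\label{lem:layer}
Let $Y\in\RR^{n\times d}$ and $\omega\in\RR^d$ be nonnegative, with $\|Y\|=\|\omega\|=1$. Let $\theta_i$ be the angle between $Y_i$ and $\omega$, with $\theta_i=0$ if $Y_i=0$. Put
\[
T=Y(I-\omega\omega^\top),\qquad s=\|T\|^2,\qquad r=R(Y),\qquad J=\frac2\pi\sum_i\|Y_i\|^2\,\mathcal I(\theta_i).
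\]
Then $\frac2{3\pi}s^{3/2}\le J\le s$. If $W\in\RR^{d\times d}$ has independent $N(0,1)$ entries and $Y'=\sqrt{2/d}\,\sigma(YW)$, then
\begin{align}
\EE F(\|Y'\|^2)&\le\EE F(\bar\mu)+Ks/d,\label{eq:one-norm}\\
\EE S(Y')&\le s-J/(2\pi)+13s/d+\delta,\label{eq:one-S}\\
\EE R(Y')&\le r+K\big(\cD(T)+rs+J\big)/d+K\sqrt\delta .\label{eq:one-R}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Decomposition of a channel.} Let $w$ be a column of $W$. Set $a=Y\omega\ge0$, $g=\langle\omega,w\rangle$ and $\tau=Tw$. Then $g$ and $\tau$ are independent, $\|a\|^2=1-s$, and $h:=Yw=ag+\tau$.

Let $\eta=h^-$ if $g>0$, and $\eta=h^+$ if $g<0$. So $\eta$ records the entries of $h$ whose sign differs from that of $g$. It is unchanged by $w\mapsto-w$, and $0\le\eta_i\le|\tau_i|$ because $a\ge0$.

If $\theta_i=0$, then $\eta_i=0$. Otherwise $\eta_i$ depends only on the projection $\xi$ of $w$ onto the plane spanned by $Y_i$ and $\omega$. It is supported on two sectors of angle $\theta_i$, where it equals $\|Y_i\|\|\xi\|\sin u$ with $u\in(0,\theta_i)$. Integrating in polar coordinates, with $\EE\|\xi\|^2=2$ and $\EE\|\xi\|^4=8$, gives
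\[
\EE\eta_i^2=\tfrac2\pi\|Y_i\|^2\mathcal I(\theta_i),\qquad\EE[\eta_i^2\|\xi\|^2]=4\EE\eta_i^2 .
\]
So $J=\EE\|\eta\|^2\le s$. The lower bound on $J$ is Jensen's inequality, since $s=\sum_i\|Y_i\|^2\sin^2\theta_i$.

Let $\nu=2\|h^+\|^2$, so that $\|Y'\|^2=\bar\nu$. We have $\EE\nu=1$, and $\EE\nu^2\le6$ by Minkowski's inequality. Since $\EE[\nu\mid\xi]\le2(1+\|\xi\|^2)$, the last display yields
\begin{equation}\label{eq:eta}
\EE[\|\eta\|^2\nu]\le10J .
\end{equation}
Expanding $\|h^+\|^2=\one_{g>0}\|h\|^2-\sgn(g)\|\eta\|^2$ gives
\begin{equation}\label{eq:nu}
\nu-\mu=4g^+\langle a,\tau\rangle+\zeta,\qquad\zeta=-s\mu+2\cdot\one_{g>0}\|\tau\|^2-2\sgn(g)\|\eta\|^2 .
\end{equation}
Here $\EE\zeta=0$ and $\|\zeta\|_{L^2}\le Ks$. By independence of the channels,
\begin{equation}\label{eq:fluct}
\|\bar\nu-\bar\mu\|_{L^2}\le K\sqrt{s/d},\qquad\|f(\bar\nu)-1\|_{L^2}+\|f(\bar\mu)-1\|_{L^2}\le K/\sqrt d .
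\end{equation}

\textbf{Proof of \eqref{eq:one-norm}.} By concavity, $F(\bar\nu)-F(\bar\mu)\le f(\bar\mu)(\bar\nu-\bar\mu)$. The term $4g^+\langle a,\tau\rangle$ in \eqref{eq:nu} has mean zero given the values of $g$ in all channels. So the expectation of the right side is $\EE[(f(\bar\mu)-1)\bar\zeta\,]\le Ks/d$.

\textbf{Proof of \eqref{eq:one-S}.} Let $b_i=\|Y_i\|\kappa(\theta_i)$ and $V=2\|h^+-bg^+\|^2$. By \eqref{eq:kappa}, $\EE V\le s-J/(2\pi)$. The matrix with columns $\sqrt{2/d}\,bg^+$ has rank at most one, so
\[
S(Y')\le\bar Vf(\bar\nu)+\one_{\bar\nu<1/2}.
\]
Let the subscript $1$ refer to the first channel. By exchangeability, monotonicity of $f$, independence and \eqref{eq:f},
\[
\EE[\bar Vf(\bar\nu)]=\EE[V_1f(\bar\nu)]\le\EE V\cdot\EE f(\bar\nu-\nu_1/d)\le(1+13/d)\,\EE V .
\]
Now use \eqref{eq:tail}.

\textbf{Proof of \eqref{eq:one-R}.} Let $B(x,y)=x^\top(I-\A^2-rI)y$ and $B(x)=B(x,x)$. Then $\EE B(h)=0$ and $|B(x)|\le\min\{\|x\|^2,\ \cD(x)+r\|x\|^2\}$. Since $B(h^+,h^-)=-\langle h^+,\A^2h^-\rangle\le0$, we have $B(h^+)+B(h^-)\le B(h)$. Considering the two signs of $g$ separately, we get
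\[
2B(h^+)\le Z:=2\cdot\one_{g>0}B(h)-2\sgn(g)B(\eta)=Z^{(1)}+Z^{(2)}+Z^{(3)},
\]
where
\[
Z^{(1)}=4g^+B(a,\tau),\qquad Z^{(2)}=2\cdot\one_{g>0}\big(g^2B(a)+B(\tau)\big),\qquad Z^{(3)}=-2\sgn(g)B(\eta).
\]
All three have mean zero: the first is linear in $\tau$, the second has mean $B(a)+\EE B(\tau)=\EE B(h)$, and the third is odd in $w$.

If $\bar\nu\ge1/2$, then $R(Y')-r\le\bar Zf(\bar\nu)$. Otherwise $R(Y')-r\le\bar Zf(\bar\nu)+1+2|\bar Z|$. Since $\|Z\|_{L^2}\le K$, Cauchy--Schwarz and \eqref{eq:tail} give
\[
\EE R(Y')\le r+\EE[\bar Zf(\bar\nu)]+K\sqrt\delta .
\]
We bound the three parts of the middle term.

First, $\cD(a)\le r$, so $\|Z^{(1)}\|_{L^2}\le K(\sqrt{r\cD(T)}+r\sqrt s)$. Also $\bar Z^{(1)}$ has mean zero given the values of $g$ in all channels. By \eqref{eq:fluct},
\[
\EE[\bar Z^{(1)}f(\bar\nu)]=\EE\big[\bar Z^{(1)}(f(\bar\nu)-f(\bar\mu))\big]\le\frac Kd\Big(\sqrt{rs\,\cD(T)}+rs\Big)\le\frac Kd\big(\cD(T)+rs\big).
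\]
Second, $B(a)=-\EE B(\tau)$, so $\|Z^{(2)}\|_{L^2}\le K(\cD(T)+rs)$. Therefore
\[
\EE[\bar Z^{(2)}f(\bar\nu)]=\EE\big[\bar Z^{(2)}(f(\bar\nu)-1)\big]\le\frac Kd\big(\cD(T)+rs\big).
\]
Third, $\bar\nu-\nu_1/d$ is independent of the first channel. By \eqref{eq:eta},
\[
\EE[\bar Z^{(3)}f(\bar\nu)]=\EE\big[Z_1^{(3)}\big(f(\bar\nu)-f(\bar\nu-\nu_1/d)\big)\big]\le\frac8d\,\EE[\|\eta\|^2\nu]\le\frac{80J}d .\qedhere
\]
\end{proof}

The constant $3/2$ in the next lemma matters. A layer typically shrinks the length of a vector at the rate $5/(4d)$, and we need distances to a line to shrink faster.

\begin{lemma}\label{lem:line}
There is an absolute constant $d_*$ with the following property. If $d\ge d_*$, the vectors $x,z\in\RR^d$ are nonnegative, $z\ne0$, and $W\in\RR^{d\times d}$ has independent $N(0,1)$ entries, then
\[
\EE\dist\Big(\sqrt{2/d}\,\sigma(W^\top x),\ \RR\,\sigma(W^\top z)\Big)\le\Big(1-\frac3{2d}\Big)\dist(x,\RR z).
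\]
\end{lemma}

\begin{proof}
If $x\in\RR z$, both sides vanish. Otherwise scale so that $\|z\|=\dist(x,\RR z)=1$. Then $W^\top z=g$ and $W^\top x=ag+\tau$, where $a\ge0$ is a scalar and $g,\tau$ are independent $N(0,I_d)$ vectors. The law of the distance $\Delta$ on the left depends only on $(d,a)$.

Suppose the lemma is false. Then $\EE\Delta>1-3/(2d)$ along a sequence with $d\to\infty$ and $a\to a_\infty\in[0,\infty]$. All limits below are along this sequence or a subsequence of it.

\textbf{Case $a_\infty<\infty$.} The angle $\theta$ between $x$ and $z$ has $\sin\theta=1/\|x\|=(1+a^2)^{-1/2}$. By \eqref{eq:kappa}, $\EE\Delta^2\le1-\sin\theta/(3\pi^2)$. This stays bounded away from one, a contradiction.

\textbf{Case $a_\infty=\infty$.} Put $y_k=\sqrt2\,((ag_k+\tau_k)^+-ag_k^+)$. Then $|y_k|\le\sqrt2|\tau_k|$, and by dominated convergence $y_k\to\sqrt2\,\tau_k\one_{g_k>0}$ in $L^p$ for every finite $p$. Hence
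\[
\EE y_k^2\to1,\qquad\EE y_k^4\to6,\qquad\operatorname{Var}(y_kg_k^+)\to1 .
\]
In addition $\EE y_k^2\le1$ for every $a$. This follows from the symmetry $(g,\tau)\mapsto(-g,-\tau)$ and the inequality $(\alpha^+-\beta^+)^2+(\alpha^--\beta^-)^2\le(\alpha-\beta)^2$.

Let $V=\|y\|^2/d$ and $P=\langle y,g^+\rangle/\|g^+\|$, with $0/0=0$. Then $\Delta^2=V-P^2/d$, so
\begin{equation}\label{eq:Delta}
\Delta\le\sqrt V-\frac1d\cdot\frac{P^2}{2\sqrt V}.
\end{equation}
For all $u\ge0$ we have $\sqrt u\le1+\frac12(u-1)-\frac18(u-1)^2+K|u-1|^3$. Apply this to $u=V/\EE V$. It has mean one and variance $(5+o(1))/d$. Its third absolute central moment is $O(d^{-3/2})$, uniformly in $a$, because $|y_k|\le\sqrt2|\tau_k|$. Since $\EE V\le1$,
\[
\EE\sqrt V\le1-\frac{5/8-o(1)}d .
\]

Next write $d^{-1/2}\langle y,g^+\rangle=\zeta_d+c_d$, with $\zeta_d$ centered and $c_d$ deterministic. By Lyapunov's central limit theorem, $\zeta_d$ converges in law to $N(0,1)$. Pass to a subsequence on which $c_d$ converges in $[-\infty,\infty]$. With probability tending to one,
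\[
\frac{P^2}{2\sqrt V}=\frac{(\zeta_d+c_d)^2}{\bar\mu\sqrt V},\qquad\text{where }\bar\mu=\frac2d\|g^+\|^2,
\]
and $\bar\mu\sqrt V\to1$ in probability. Fatou's lemma gives $\liminf\EE[P^2/(2\sqrt V)]\ge1$. So \eqref{eq:Delta} yields $\EE\Delta\le1-(13/8-o(1))/d$. This is a contradiction, as $13/8>3/2$.
\end{proof}

\subsection{The chain of hidden layers}

From now on $d\ge K_0\log(nL)$ with $K_0$ sufficiently large. In particular $d\ge d_*$. Put
\[
M=L-1,\qquad\Lambda=1+\log(1/\rho_L).
\]
Let $W_1,W_2,\dots$ be independent matrices with independent $N(0,1)$ entries and $d$ columns. Define
\[
X_1=\sqrt{2/d}\,\sigma(\A XW_1)/\|\A X\|,\qquad X_{l+1}=\sqrt{2/d}\,\sigma(\A X_lW_{l+1}).
\]
By homogeneity, we may regard $X_l$ as a positive multiple of $X^{(l)}$ for $l\le M$. The matrix $X_L$ is auxiliary. Write $R_l=R(X_l)$ and $S_l=S(X_l)$, and let $\EE_l$ be the expectation given $W_1,\dots,W_l$.

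If $X_l\ne0$, the Perron--Frobenius theorem provides a nonnegative top unit eigenvector $\omega_l$ of $X_l^\top X_l$. Let $T_l,s_l,J_l$ be the quantities of Lemma~\ref{lem:layer} for $Y=\A X_l/\|\A X_l\|$ and $\omega=\omega_l$. Put
\[
D_l=\cD\big(X_l(I-\omega_l\omega_l^\top)\big)/\|X_l\|^2,\qquad G_l=D_l+J_l+R_ls_l .
\]
If $X_l=0$, all these quantities are set to zero. The definitions and Lemma~\ref{lem:kernel} give
\[
(1-R_l)s_l=S_l-D_l,\qquad(1-R_l)\cD(T_l)\le D_l,\qquad1-R_l\ge n^{-2}.
\]
Since $\cD(T_l)\le s_l\le1$, it follows that
\begin{equation}\label{eq:graphstep}
s_l=S_l-D_l+R_ls_l,\qquad\cD(T_l)\le D_l+R_ls_l,\qquad s_l\le n^2S_l .
\end{equation}
Young's inequality and $s_l^{3/2}\le\frac{3\pi}2J_l$ show that for each $\beta>0$ there is $K_\beta$, depending only on $\beta$, with
\begin{equation}\label{eq:young}
xs_l\le\beta J_l+K_\beta x^3\qquad(x\ge0).
\end{equation}

We now insert \eqref{eq:graphstep} into \eqref{eq:one-R} and \eqref{eq:one-S}. In the first we use $R(\A X_l)\le R_l$. In the second we use \eqref{eq:young} with $x=2R_l+13/d$ and $\beta=1/(4\pi)$, together with $\delta\le Kd^{-3}$. For an absolute constant $K_1$, this gives
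\begin{align}
\EE_lR_{l+1}&\le R_l+\frac{K_1}d\min\{G_l,s_l\}+K_1\sqrt\delta,\label{eq:driftR}\\
\EE_lS_{l+1}&\le S_l-\frac{G_l}{4\pi}+K_1\big(R_l^3+d^{-3}\big).\label{eq:driftS}
\end{align}

\subsection{The total normalized energy}

\begin{lemma}\label{lem:budget}
The following hold.
\begin{enumerate}
\item $\sum_{l=1}^M\EE R_l\le K\Lambda+\frac Kd\sum_{l=1}^M\EE s_l$.
\item If $M\le d^2$, then $\PP\big(\sum_{l=1}^MR_l>13d\big)\le1/L$.
\item If $d^2/2\le l\le M$, then $\EE s_l\le L^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{A lower bound on the signal.} For $1\le l\le L$ define
\[
p_l=\A^{L-l}\A^Mq/\|\A^Mq\|,\qquad u_l=X_l^\top p_l .
\]
Then $p_l\ge0$ and $\A p_{l+1}=p_l$. Also $\|p_l\|\le1$, so $\|u_l\|\le\|X_l\|$. Since $\sigma$ is subadditive and positively homogeneous,
\[
u_{l+1}\ge\sqrt{2/d}\,\sigma(W_{l+1}^\top u_l)\ge0 .
\]
Hence $\|u_{l+1}\|^2\ge U_l\|u_l\|^2$, where $U_l=\frac2d\|\sigma(W_{l+1}^\top\hat u_l)\|^2$. Here $\hat u_l=u_l/\|u_l\|$, or a fixed unit vector if $u_l=0$. Given $W_1,\dots,W_l$, the variable $U_l$ has the law of $\bar\mu$. In particular the $U_l$ are independent.

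Let $b=\|\A^Mq\|=\langle p_1,q\rangle$. By Theorem~\ref{thm:fsp}, $b^2\ge\rho_L\ge n^{-2}$. The coordinates of $u_1$ are $\sqrt{2/d}$ times independent copies of $y=\langle p_1,h^+\rangle$, where $h$ is a centered Gaussian vector with $\EE h_i^2=q_i^2$. We have $\EE y=b/\sqrt{2\pi}$, and $\EE y^2\le b^2/2$ by Minkowski's inequality. Apply \eqref{eq:tail} to $y/\EE y$, noting that $\|u_1\|^2\ge2\bar y^2$, and also apply it to $\mu$. It follows that the event
\[
\Omega=\big\{\|u_1\|^2\ge\rho_L/(4\pi),\text{ and }U_l\ge1/2\text{ for all }l\le M\big\}
\]
has $\PP(\Omega^c)\le L\delta$. On $\Omega$,
\begin{equation}\label{eq:lower}
\|X_l\|^2\ge\frac{\rho_L}{4\pi}\prod_{j=1}^{l-1}U_j>0\qquad(1\le l\le L).
\end{equation}

Put $N_0=\|X_1\|^2$ and $N_l=\|X_{l+1}\|^2/\|\A X_l\|^2$, with $N_l=U_l$ if $X_l=0$. Then $\EE N_0=1$ and $\EE_lN_l=1$. Moreover $\|X_L\|^2=N_0\prod_{l=1}^M(1-R_l)N_l$. By \eqref{eq:lower} and $1-x\le e^{-x}$,
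\begin{equation}\label{eq:path}
\exp\Big(\sum_{l=1}^MR_l\Big)\le\frac{4\pi}{\rho_L}\,\prod_{l=0}^MN_l\,\prod_{l=1}^Mf(U_l)\qquad\text{on }\Omega .
\end{equation}

\textbf{Part 1.} Let $\Xi=F(N_0)+\sum_{l=1}^M(F(N_l)-F(U_l))$. Take logarithms in \eqref{eq:path} on $\Omega$, and use $R_l\le1$ elsewhere. This gives
\[
\sum_{l=1}^MR_l\le\log(4\pi/\rho_L)+\Xi+(M+|\Xi|)\one_{\Omega^c}.
\]
Since $\|\Xi\|_{L^2}\le KL$, the last term has mean at most $KL\sqrt{L\delta}\le K$. By concavity $\EE F(N_0)\le0$, and by \eqref{eq:one-norm} we have $\EE_l[F(N_l)-F(U_l)]\le Ks_l/d$. Part 1 follows.

\textbf{Part 2.} The first product in \eqref{eq:path} has mean one. By \eqref{eq:f}, the second has mean at most $(1+10/d)^M\le e^{10d}$. Apply Markov's inequality to each. Outside an event of probability $L\delta+2e^{-d}\le1/L$, we get $\sum_lR_l\le\log(4\pi n^2)+12d\le13d$.

\textbf{Part 3.} Let $z_1$ be the first basis vector of $\RR^d$, and let $z_{l+1}=\sigma(W_{l+1}^\top z_l)$. Then $\PP(z_l=0)\le L2^{-d}\le L\delta$. Define
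\[
Q_l=\one_{z_l\ne0}\sum_iv_i\dist\big((X_l)_i,\RR z_l\big).
\]
The distance to a line through the origin is a seminorm, $\A\ge0$, and $\A v=v$. So replacing $X_l$ by $\A X_l$ does not increase this sum. Lemma~\ref{lem:line}, applied to each row of $\A X_l$, gives $\EE_lQ_{l+1}\le(1-\frac3{2d})Q_l$. Also $\EE Q_1\le\|v\|\,\EE\|X_1\|\le n$. With $t=(l-1)/d$, we obtain $\EE Q_l\le ne^{-1.5t}$.

The function $f^{1/10}$ is bounded, and smooth near $1$. Hence, for all $x\ge0$,
\[
f(x)^{1/10}\le1-0.1(x-1)+0.055(x-1)^2+K|x-1|^3 .
\]
As $\bar\mu$ has variance $5/d$, we get $\EE f(\bar\mu)^{1/10}\le1+0.275/d+Kd^{-3/2}\le e^{0.28/d}$. Markov's inequality now gives
\[
\PP\big(Q_l>ne^{-1.475t}\big)\le e^{-0.025t},\qquad\PP\Big(\prod_{j<l}f(U_j)>e^{2.9t}\Big)\le e^{-0.01t}.
\]
If $z_l\ne0$, then $S_l\|X_l\|^2\le Q_l^2$, because $v_i\ge1$. So on $\Omega\cap\{z_l\ne0\}$, outside the two events just displayed, \eqref{eq:lower} gives $S_l\le4\pi n^4e^{-0.05t}$. Finally $s_l\le\min\{1,n^2S_l\}$ and $t\ge d/3$. Therefore
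\[
\EE s_l\le Kn^6e^{-d/300}+2L\delta\le L^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
Let $m=\min\{M,d^2\}$. Then $\sum_{l=1}^M\EE R_l\le K\Lambda$ and $\sum_{l=1}^m\EE G_l\le K\Lambda$.
\end{lemma}

\begin{proof}
Write $\mathcal R=\sum_{l=1}^M\EE R_l$. Summing \eqref{eq:driftS} over $l\le m$, with $0\le S_l\le1$ and $R_l^3\le R_l$, gives
\begin{equation}\label{eq:sumG}
\sum_{l=1}^m\EE G_l\le K(1+\mathcal R).
\end{equation}
In part 1 of Lemma~\ref{lem:budget}, bound the terms with $l\le m$ by \eqref{eq:young} with $x=1/d$, and the other terms by part 3 of that lemma. Since $J_l\le G_l$ and $m\le d^3$, we get
\[
\mathcal R\le K\Lambda+K\beta(1+\mathcal R)+KK_\beta,
\]
where $K$ does not depend on $\beta$. Choosing $\beta=1/(2K)$ proves the first claim. The second then follows from \eqref{eq:sumG}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} at finite width}

\thmmain*

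\begin{proof}[Proof of the finite-width statements]
We first show that
\begin{equation}\label{eq:goal}
\EE R_M\le K\Lambda/M .
\end{equation}

\textbf{Case $M\le d^2$.} Let $\Psi_l=R_l+4\pi K_1S_l/d$. When \eqref{eq:driftR} and \eqref{eq:driftS} are combined, the terms in $G_l$ cancel. Since $R_l^3\le R_l\Psi_l$ and $\sqrt\delta\le Kd^{-4}$, there is an absolute constant $K_2$ with
\[
\EE_l\Psi_{l+1}\le e^{K_2R_l/d}\,\Psi_l+K_2d^{-4}.
\]
Put $\Gamma_l=\exp(-\frac{K_2}d\sum_{j<l}R_j)\le1$. As $\Gamma_{l+1}$ is determined by $W_1,\dots,W_l$,
\[
\EE[\Gamma_{l+1}\Psi_{l+1}]\le\EE[\Gamma_l\Psi_l]+K_2d^{-4}.
\]
Since $Md^{-4}\le1/M$, it follows that $\EE[\Gamma_M\Psi_M]\le\EE\Psi_l+K_2/M$ for every $l\le M$.

By \eqref{eq:graphstep} and \eqref{eq:young}, $S_l/d\le(s_l+D_l)/d\le G_l+Kd^{-3}$. So Lemma~\ref{lem:sum} gives $\sum_{l\le M}\EE\Psi_l\le K\Lambda$. Averaging over $l$, we get $\EE[\Gamma_M\Psi_M]\le K\Lambda/M$.

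By part 2 of Lemma~\ref{lem:budget}, $\Gamma_M\ge e^{-13K_2}$ outside an event of probability $1/L$. Therefore
\[
\EE R_M\le e^{13K_2}\,\EE[\Gamma_M\Psi_M]+1/L\le K\Lambda/M .
\]

\textbf{Case $M>d^2$.} Let $M/2\le l\le M$. By \eqref{eq:driftR} and part 3 of Lemma~\ref{lem:budget},
\[
\EE R_M\le\EE R_l+K_1M\big(L^{-2}+\sqrt\delta\big)\le\EE R_l+K/L .
\]
Averaging over these $l$ and using Lemma~\ref{lem:sum} proves \eqref{eq:goal}.

\textbf{The output layer.} Condition on the hidden layers. If $X_M=0$, then $H^{(L)}=0$. Otherwise $H^{(L)}$ has $C$ independent centered Gaussian columns, with covariance proportional to $\A X_MX_M^\top\A\ne0$. Lemma~\ref{lem:out} applies with $r=R(\A X_M)\le R_M$. By Lemma~\ref{lem:kernel},
\[
\GEV{L}\le\frac3\gamma\,\EE R_M\quad(C\ge3),\qquad\GEV{L}\le\frac{K\log(eL)}\gamma\Big(\EE R_M+\frac1L\Big)\quad(C=2).
\]
Together with \eqref{eq:goal}, $M\ge L/2$ and $\rho_L\ge n^{-2}$, this proves the bounds at depth $L$. For $C\ge3$, the same argument gives $\GEV{l}\le3\EE R_{l-1}/\gamma$ for $2\le l\le L$. Lemma~\ref{lem:sum} then bounds the sum over depths. Enlarging $K_0$ to exceed the constants obtained completes the proof.
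\end{proof}

\section{Proof of Theorem \ref{thm:sharp} (optimality)}\label{app:sharp}

\thmsharp*

\begin{proof}
We use one nonnegative feature per node, so $X=x\ge0$. By induction and homogeneity, $H^{(l)}=(\A^lx)y_l^\top$, where $y_1=W^{(1)\top}$ and $y_{l+1}=W^{(l+1)\top}\sigma(y_l)$. The vector $y_L$ is nonzero with probability $(1-2^{-d})^{L-1}\ge1/2$. In the NNGP model, $\Sigma^{(l)}$ is likewise a positive multiple of $(\A^lx)(\A^lx)^\top$. In both models,
\begin{equation}\label{eq:rankone}
\rho_L=\frac{\|\A^Lx\|^2}{\|\A x\|^2}\ge\frac{\|\A^Lx\|^2}{\|x\|^2},\qquad\GEV{L}\ge\frac12\cdot\frac{\dir(\A^Lx)}{\|\A^Lx\|^2}.
\end{equation}

\textbf{Part 1.} Let $k=t+3$ and $m=\lceil2\sqrt{L/t}\,\rceil$, so that $2\le m\le3\sqrt{L/t}$. Take the complete binary tree of depth $k$, and replace each edge by a path with $m$ edges. The number of nodes is $n=1+m(2^{k+1}-2)$, so
\[
m2^k\le n\le m2^{k+1}\le48\cdot2^t\sqrt L .
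\]
For $0\le j\le km$ there are $w_j=2^{\lceil j/m\rceil}$ nodes at distance $j$ from the root.

Call $y\in\RR^n$ \emph{radial} if $y_i/v_i$ takes a common value $\phi_j$ on the nodes at distance $j$. The matrix $\A$ preserves radial vectors, and $\dir(y)=\sum_{j\ge1}w_j(\phi_j-\phi_{j-1})^2$. We need a weighted Hardy inequality. Summing geometric series gives
\[
\sum_{i>j}w_i^{-1/2}\le4mw_j^{-1/2},\qquad\sum_{j<i}w_j^{1/2}\le4mw_i^{1/2}.
\]
By Cauchy--Schwarz,
\[
\sum_jw_j(\phi_j-\phi_{km})^2\le4m\sum_jw_j^{1/2}\sum_{i>j}w_i^{1/2}(\phi_i-\phi_{i-1})^2\le16m^2\dir(y).
\]
All entries of $v$ are at most $2$, so every radial $y$ satisfies
\begin{equation}\label{eq:hardy}
\dist(y,\RR v)^2\le64m^2\dir(y).
\end{equation}

Let $x$ be the radial vector with $\phi_j=(m-j)^+$. Then $\dir(x)=2m$ and $\|x\|^2=2m^3+m$, so $\langle x,\A x\rangle\ge(1-m^{-2})\|x\|^2$. Apply Jensen's inequality to the spectral measure of $x$, and use $1-u\ge4^{-u}$ on $[0,1/2]$. This gives
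\[
\|\A^Lx\|^2\ge(1-m^{-2})^{2L}\|x\|^2\ge2^{-4L/m^2}\|x\|^2\ge2^{-t}\|x\|^2 .
\]
By \eqref{eq:rankone}, $\rho_L\ge2^{-t}$.

The support of $x$ consists of $2m-1$ nodes, each with $v_i^2=3$, and $\|v\|^2\ge2n\ge m2^{k+1}$. Hence
\[
\frac{\langle\A^Lx,v\rangle^2}{\|v\|^2}=\frac{\langle x,v\rangle^2}{\|v\|^2}\le3\cdot2^{-k}\|x\|^2\le\frac38\|\A^Lx\|^2 .
\]
So $\dist(\A^Lx,\RR v)^2\ge\frac12\|\A^Lx\|^2$. By \eqref{eq:hardy} and \eqref{eq:rankone},
\[
\GEV{L}\ge\frac1{256m^2}\ge\frac t{2304L}.
\]

\textbf{Part 2.} Take the complete bipartite graph with $4L-1$ nodes on each side. Let $\chi$ equal $1$ on one side and $-1$ on the other. It is an eigenvector for the smallest eigenvalue $-(1-\frac1{2L})$ of $\A$, so $\gamma=\frac1{2L}$. Let $x=(\one+\chi)/2$ and $\beta=(1-\frac1{2L})^{2L}\ge\frac14$. Then
\[
\frac{\|\A^Lx\|^2}{\|x\|^2}=\frac{1+\beta}2\ge\frac12,\qquad\frac{\dir(\A^Lx)}{\|\A^Lx\|^2}=\frac{(2-\gamma)\beta}{1+\beta}\ge0.3 .
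\]
The claim follows from \eqref{eq:rankone}.
\end{proof}

\end{document}
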